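# A turning point argument for gradient synchronization, with application to the limit theory of its estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient synchronization and its fluctuation describe how long two random curves move in the same direction and how often this relation switches. Chen et al. (2024) introduced these measures and stated central limit theorems for their estimators on a refining grid. We give a short, self-contained proof for continuously differentiable curves, under their moment and mesh conditions and with non-degenerate variances. The main step is a deterministic inequality: the true and the observed numbers of switches both lie between the number of isolated turning points and the number of all turning points. For the grid-independent fluctuation, one assumption that is printed for the two end cells of the grid is imposed here on pairs of adjacent cells. Examples show that the statements fail if this correction or the variance conditions are omitted.

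**Keywords:** asymptotic normality, concordance, discretization bias, functional data analysis, turning points, zero crossings

## 1 Introduction

A simple way to compare two signals is to ask whether they rise and fall together. Signs of successive differences have long been used in time series analysis, both for a single series (Wallis & Moore, 1941) and for comovements of two series (Yang & Schreckengost, 1981). For smooth random curves $X$ and $Y$, Chen et al. (2024) based two measures on the sign of $X'Y'$. Its integral is the *gradient synchronization* (GS), and its number of sign changes is the *gradient synchronization fluctuation* (GSF). Their main theoretical result, given in their Theorems 2 and 3, is the asymptotic normality of the Studentized estimators computed from difference quotients.

Approximating a crossing count on a grid is a classical device (Cramér & Leadbetter, 1967; Kratz, 2006, Section 2.1.1). The principle that a grid recovers the sign pattern of a function when no cell holds two zeros underlies the error probabilities of Mischaikow and Wanner (2007), which is the closest precedent we know for our argument. For the GSF one needs the expected size of the error as well. Moreover, the estimator uses products of difference quotients rather than values of $X'Y'$, and it counts ties.

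We handle these points by comparing both the GSF and its estimator with a third quantity, the number $T$ of turning points of the two curves. If $T_0$ of these are isolated at the scale of the grid, then both lie in $[T_0,T]$. This one inequality yields domination, convergence and the bias bound, and the estimator never has to be evaluated near a cluster of zeros. One standard lemma on $t$-statistics then gives all three normal limits.

Our statements add to the printed hypotheses in two respects. They make explicit that the variances do not degenerate. In addition, for the grid-independent GSF, the bound on the probability that $X'$ and $Y'$ each have one zero in a short interval is moved from the end cells to pairs of adjacent cells. Without these changes the statements are false. On the other hand, the separate assumption that $X'$ and $Y'$ have no common zero can be dropped from that result.

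Section 2 recalls the measures and their estimators, and Section 3 states the limit theorems. The counterexamples are in Section 4 and a discussion is in Section 5. Complete proofs follow in Section S1. Assumptions and theorems are numbered as in Chen et al. (2024).

## 2 Gradient synchronization

### 2.1 From local correlation to signs of gradients

Let $X$ and $Y$ be random functions on $[0,1]$ that satisfy the following condition.

**(A1)** Almost surely, $X,Y\in C^1([0,1])$.

Put $S(t)=\operatorname{sign}\{X'(t)Y'(t)\}$, with $\operatorname{sign}(0)=0$. For an interval $A$ of length $|A|>0$, let $f_A=|A|^{-1}\int_A f$ and

$$
r_A=\frac{\int_A (X-X_A)(Y-Y_A)}{\{\int_A (X-X_A)^2\int_A (Y-Y_A)^2\}^{1/2}}.
$$

Given a partition $\mathcal P$ of $[0,1]$ into such intervals, with largest length $\delta_{\mathcal P}$, set $S_{\mathcal P}(t)=r_A$ for $t\in A\in\mathcal P$. The first result interprets $S$ as a local correlation. It is not needed later, but we prove it for completeness.

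**Theorem 1** Assume (A1), and let $t\in(0,1)$ satisfy $\mathbb P\{X'(t)Y'(t)=0\}=0$. Then $S_{\mathcal P}(t)\to S(t)$ almost surely as $\delta_{\mathcal P}\to0$.

Let $N_{X'}(I)$ and $N_{Y'}(I)$ count the zeros of $X'$ and $Y'$ in an interval $I$. Write $N(I)=N_{X'}(I)+N_{Y'}(I)$ and $N=N((0,1))$.

**(A2)** $N<\infty$ almost surely.

**(A3)** $\mathbb E(N)<\infty$.

**Definition 1** (Chen et al., 2024) The GS and the GSF are

$$
R=\int_0^1S(t)\,\mathrm dt\qquad\text{and}\qquad Z=\#\{t\in(0,1): S(t^-)S(t^+)=-1\}.
$$

Their population versions are $\rho=\mathbb E(R)$ and $\zeta=\mathbb E(Z)$.

### 2.2 Estimation

Suppose that $n$ independent copies of $(X,Y)$ are recorded on a deterministic grid $\mathcal J=\{0=t_0<\dots<t_J=1\}$ with mesh $\delta=\max_j(t_j-t_{j-1})$. The *cells* are $I_j=[t_{j-1},t_j)$ for $j<J$ and $I_J=[t_{J-1},1]$. We call $I_1$ and $I_J$ the *end cells*, and $K_j=[t_{j-2},t_j)$, $2\le j\le J$, the *double cells*. Define

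$$
D_{j,f}=\frac{f(t_j)-f(t_{j-1})}{t_j-t_{j-1}},\qquad s_j=\operatorname{sign}(D_{j,X}D_{j,Y}).
$$

There is a *flip* at $j\ge2$ if $s_{j-1}s_j=-1$, and a *tie* at $j\ge 1$ if $s_j=0$. The grid versions of $R$ and $Z$ are

$$
\widehat R_{\mathcal J}=\sum_{j=1}^J|I_j|s_j,\qquad \widehat Z_{\mathcal J}=\#\{\text{flips}\}+\#\{\text{ties}\}.
$$

Denote their sample means over the $n$ copies by $\widehat\rho_{\mathcal J}$ and $\widehat\zeta_{\mathcal J}$, and their sample standard deviations, with divisor $n-1$, by $\widehat\sigma_{R,\mathcal J}$ and $\widehat\sigma_{Z,\mathcal J}$. The grid-dependent target is $\zeta_{\mathcal J}=\mathbb E(\widehat Z_{\mathcal J})$. A Studentized statistic is set to zero when its denominator vanishes.

## 3 Asymptotic properties

From now on the grid depends on $n$, and $\delta\to0$ as $n\to\infty$. The grids need not be nested or equally spaced. The symbol $\Rightarrow$ denotes convergence in distribution.

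**Theorem 2**

(a) Under (A1) and (A2), $\widehat\rho_{\mathcal J}\to\rho$ in probability.

(b) Under (A1) and (A3), if $\operatorname{Var}(R)>0$ and $\delta=o(n^{-1/2})$, then
$$\sqrt n(\widehat\rho_{\mathcal J}-\rho)/\widehat\sigma_{R,\mathcal J}\Rightarrow\mathcal N(0,1).$$

The result for the GSF refers to three further conditions.

**(A4)** $\mathbb E(N^2)<\infty$.

**(A5)** Almost surely, $X'$ and $Y'$ have no common zero in $(0,1)$.

**(A6)** The zero counts are almost surely finite, and there is a constant $C$ such that, for all sufficiently fine grids in the sequence:

(a) for $f\in\{X,Y\}$, the bound $\mathbb P\{N_{f'}(I)=k\}\le C|I|^k$ holds for end cells $I$ and $k\ge1$, and for double cells $I$ and $k\ge2$;

(b) $\mathbb P\{N_{X'}(I)=N_{Y'}(I)=1\}\le C|I|^2$ for double cells $I$.

Finiteness of the counts is implicit in Chen et al. (2024), who note that (A6) implies (A4). They print part (b) for end cells. Double cells were presumably intended, since Section 4.1 shows that the printed version is insufficient. Whether zeros at $0$ and $1$ are counted in (A6) does not affect the proofs.

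**Theorem 3**

(a) Under (A1) and (A4), if $\liminf_n\operatorname{Var}(\widehat Z_{\mathcal J})>0$, then
$$\sqrt n(\widehat\zeta_{\mathcal J}-\zeta_{\mathcal J})/\widehat\sigma_{Z,\mathcal J}\Rightarrow\mathcal N(0,1).$$
Under (A1), (A4) and (A5), $\operatorname{Var}(\widehat Z_{\mathcal J})\to\operatorname{Var}(Z)$, so the variance condition reduces to $\operatorname{Var}(Z)>0$.

(b) Under (A1) and (A6), if $\operatorname{Var}(Z)>0$ and $\delta=o(n^{-1/2})$, then
$$\sqrt n(\widehat\zeta_{\mathcal J}-\zeta)/\widehat\sigma_{Z,\mathcal J}\Rightarrow\mathcal N(0,1).$$
Here (A6)(b) may be replaced by the weaker requirement
$$p_{\mathcal J}:=\sum_{j=2}^J\mathbb P\{N_{X'}(K_j)=N_{Y'}(K_j)=1\}=o(n^{-1/2}).$$

## 4 Counterexamples

Let $V$ be uniform on $\{-1,1\}$, let $H\in[0,1]$ be independent of $V$, and consider the centred curves

$$
X(t)=V(t-\tfrac12)^2,\qquad Y(t)=V(t-\tfrac12-H)^2 .
$$

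Assumptions (A1)–(A4) hold. On the grid $t_j=j/J$, with cell midpoints $m_j$,

$$
s_j=\operatorname{sign}\{(m_j-\tfrac12)(m_j-\tfrac12-H)\}.\tag{1}
$$

### 4.1 The printed form of Assumption (A6)

With probability $1/2$ let $H=1$. Otherwise let $H=U^4/4$, where $U$ is uniform on $(0,1)$. Then (A5) holds, and $Z$ equals $1$ in the first case and $2$ in the second, so $\operatorname{Var}(Z)=1/4$. Each derivative has at most one zero in $[0,1]$, and these zeros lie in $[1/2,3/4)$. Hence every probability in the printed form of (A6) vanishes for every grid with $\delta<1/4$.

Take $J=2n$, so that $\delta=o(n^{-1/2})$. The first midpoint to the right of $1/2$ is $1/2+1/(4n)$. By (1), almost surely,

$$
\widehat Z_{\mathcal J}=Z-2\cdot\mathbf 1\{H<1/(4n)\},\qquad\text{so that}\qquad \zeta_{\mathcal J}-\zeta=-n^{-1/4}.
$$

Theorem 3(a) applies, and Lemma S2 below gives $\widehat\sigma_{Z,\mathcal J}\to1/2$ in probability. Therefore $\sqrt n(\widehat\zeta_{\mathcal J}-\zeta)/\widehat\sigma_{Z,\mathcal J}\to-\infty$ in probability, although all printed hypotheses of Theorem 3(b) hold.

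### 4.2 Degenerate variances

Take $J=2n+1$, so that the middle cell is a tie. If $H\equiv1$, then (A1)–(A6) hold, with either form of (A6). However, $R=\widehat R_{\mathcal J}=0$ and $Z=\widehat Z_{\mathcal J}=1$, so all three statistics have zero numerator and zero denominator.

If instead $H$ is uniform on $\{0,1\}$, then $Z=H$, while (1) still gives $\widehat Z_{\mathcal J}=1$. Thus, in the absence of (A5), the condition $\operatorname{Var}(Z)>0$ cannot replace the variance condition in Theorem 3(a).

## 5 Discussion

In the account that Chen et al. (2024, Section 3) give of their argument, (A5) secures almost sure convergence of $\widehat Z_{\mathcal J}$, and (A6) secures the rate $\zeta_{\mathcal J}-\zeta=O(\delta)$. That rate and the bound $Z\le N$ are theirs. In the proof below, domination, convergence and the rate all follow from inequality (S2), and Theorem 3(b) needs no separate almost sure convergence step. Working with turning points also removes case distinctions. Zeros without a sign change drop out, zeros on grid points need no special treatment, and a common turning point is just one that is not isolated.

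The original proofs are in an online supplement that we were unable to consult, and we know of no other proof. Our comparison therefore rests on the main text of that article, and individual steps may coincide with steps in the supplement. No result of Chen et al. (2024) is used below.

## S1 Proofs

### S1.1 A deterministic lemma

Fix $C^1$ paths $X,Y$ with $N<\infty$, and a grid with $J\ge2$. A *turning point* of $f\in\{X,Y\}$ is a point of $(0,1)$ at which $f'$ changes sign. List the turning points of both curves, entering a common one twice, and let $T\le N$ be the length of the list.

Call an entry *isolated* if it lies in a cell $I_j$ with $1<j<J$ and is the only entry in $I_{j-1}\cup I_j\cup I_{j+1}$. Let $T_0$ be the number of isolated entries.

**Lemma S1** For these paths,

$$
|\widehat R_{\mathcal J}-R|\le2\delta T,\tag{S1}
$$

$$
T_0\le Z\le T\qquad\text{and}\qquad T_0\le\widehat Z_{\mathcal J}\le T.\tag{S2}
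$$

*Proof.* On an open interval without turning points of $f$, the derivative $f'$ has one strict sign outside a finite set, so $f$ is strictly monotone on the closure. This has the following consequence.

(∗) On an open interval containing no entry, $S$ equals a constant $\pm1$ outside a finite set, and $s_j$ equals that constant whenever the interval contains $(t_{j-1},t_j)$.

By (∗), at most $T$ terms of $\widehat R_{\mathcal J}-R=\sum_j\int_{I_j}(s_j-S)$ are non-zero. Each is at most $2\delta$ in absolute value, which proves (S1).

Next, $Z$ counts the times at which exactly one of the curves turns. Hence $T_0\le Z\le T$.

To see that $\widehat Z_{\mathcal J}\ge T_0$, let $u\in I_j$ be isolated. Applying (∗) to $(t_{j-2},u)$ and $(u,t_{j+1})$ gives

$$s_{j-1}s_{j+1}=S(u^-)S(u^+)=-1.$$

So there is a tie at $j$, a flip at $j$, or a flip at $j+1$. The cell indices of distinct isolated entries differ by at least two, so no flip or tie is obtained twice.

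To see that $\widehat Z_{\mathcal J}\le T$, fix $f\in\{X,Y\}$. By the mean value theorem, $D_{j,f}=f'(\xi_j)$ for some $\xi_j\in(t_{j-1},t_j)$. Consider the intervals

$$
(\xi_{j-1},\xi_j)\ \text{ with }D_{j-1,f}D_{j,f}<0,\qquad\quad (t_{j-1},t_j)\ \text{ with }D_{j,f}=0 .
$$

Each contains a turning point of $f$, since $f$ is not strictly monotone on its closure. They are pairwise disjoint, since the $\xi_j$ increase and an interval of the first kind meets only cells with non-zero quotient. Thus $X$ and $Y$ together have at most $T$ such intervals. A flip at $j$ supplies one of the first kind with index $j$, for $X$ or for $Y$, and a tie at $j$ supplies one of the second kind with index $j$. Hence $\widehat Z_{\mathcal J}\le T$. ∎

### S1.2 Studentized means

We use Lindeberg's theorem in the following form (Billingsley, 1995, Theorem 27.2). Suppose that $Q_n$ has mean $0$ and variance $1$, and that $\mathbb E[Q_n^2\mathbf 1\{|Q_n|>\varepsilon\sqrt n\}]\to0$ for every $\varepsilon>0$. Then the mean $\bar Q_n$ of $n$ independent copies $Q_{n1},\dots,Q_{nn}$ satisfies $\sqrt n\,\bar Q_n\Rightarrow\mathcal N(0,1)$.

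The next lemma and its proof by truncation are standard; compare Lehmann and Romano (2005, Section 11.4).

**Lemma S2** Let $|W_n|\le M$ with $\mathbb E(M^2)<\infty$. Suppose that $\sigma_n^2=\operatorname{Var}(W_n)$ satisfies $\liminf_n\sigma_n>0$, and let $\theta_n=\mathbb E(W_n)+o(n^{-1/2})$ be constants. If $\bar W_n$ and $\widehat\sigma_n$ are the sample mean and standard deviation of $n$ independent copies of $W_n$, then $\widehat\sigma_n/\sigma_n\to1$ in probability and $\sqrt n(\bar W_n-\theta_n)/\widehat\sigma_n\Rightarrow\mathcal N(0,1)$.

*Proof.* For large $n$, the variables $Q_n=(W_n-\mathbb EW_n)/\sigma_n$ are bounded in absolute value by a fixed multiple of $M+\mathbb EM$. Hence $\eta_n=\mathbb E[Q_n^2\mathbf 1\{|Q_n|>n^{1/8}\}]\to0$, and Lindeberg's theorem gives $\sqrt n\,\bar Q_n\Rightarrow\mathcal N(0,1)$.

Split each $Q_{ni}^2$ according to whether $|Q_{ni}|\le n^{1/8}$. The average of the bounded parts has standard deviation at most $n^{-1/4}$, and the remaining parts have mean $\eta_n$. Therefore

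$$
\mathbb E\Big|\frac1n\sum_{i=1}^nQ_{ni}^2-1\Big|\le n^{-1/4}+2\eta_n\to0 .
$$

It follows that $\widehat\sigma_n^2/\sigma_n^2=\frac n{n-1}\big(n^{-1}\sum_iQ_{ni}^2-\bar Q_n^2\big)\to1$ in probability. Since $\sqrt n(\bar W_n-\theta_n)/\sigma_n=\sqrt n\,\bar Q_n+o(1)$, Slutsky's theorem completes the proof. ∎

### S1.3 Proof of Theorem 1

Fix $C^1$ paths with $X'(t)Y'(t)\ne0$, and let $A\in\mathcal P$ contain $t$. For $f,g\in\{X,Y\}$, expanding the product gives Korkine's classical identity

$$
2|A|\int_A(f-f_A)(g-g_A)=\iint_{A^2}\{f(u)-f(v)\}\{g(u)-g(v)\}\,\mathrm du\,\mathrm dv .
$$

Divide by $\iint_{A^2}(u-v)^2\,\mathrm du\,\mathrm dv$. By the mean value theorem, the right side becomes a weighted average of numbers $f'(a)g'(b)$ with $a,b\in A$. It therefore tends to $f'(t)g'(t)$ as $\delta_{\mathcal P}\to0$. The normalizing factor cancels in $r_A$, so $r_A\to X'(t)Y'(t)/|X'(t)Y'(t)|=S(t)$. ∎

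### S1.4 Proof of Theorem 2

By (S1) and (A2), $\widehat R_{\mathcal J}\to R$ almost surely. Since $|\widehat R_{\mathcal J}|\le1$, the mean and variance of $\widehat R_{\mathcal J}$ converge to those of $R$. Part (a) follows because $\operatorname{Var}(\widehat\rho_{\mathcal J})\le1/n$.

In part (b), (S1) gives $|\mathbb E(\widehat R_{\mathcal J})-\rho|\le2\delta\,\mathbb E(N)=o(n^{-1/2})$. Apply Lemma S2 with $W_n=\widehat R_{\mathcal J}$, $M=1$ and $\theta_n=\rho$. ∎

### S1.5 Proof of Theorem 3

(a) By (S2), $0\le\widehat Z_{\mathcal J}\le N$. Apply Lemma S2 with $W_n=\widehat Z_{\mathcal J}$, $M=N$ and $\theta_n=\zeta_{\mathcal J}$.

Under (A5), the entries are finitely many distinct points of $(0,1)$, so all are isolated once $\delta$ is small. Then $\widehat Z_{\mathcal J}=Z$ by (S2), and dominated convergence gives $\operatorname{Var}(\widehat Z_{\mathcal J})\to\operatorname{Var}(Z)$.

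(b) Consider only grids for which the bounds in (A6) apply and $\delta\le1/4$. For any one of them, $N\le\sum_jN(K_j)$. By (A6)(a) this is a finite sum of variables with geometric tails, so $\mathbb E(N^2)<\infty$.

An entry that is not isolated lies in an end cell or shares a double cell with another entry. Writing $h(m)=m\mathbf 1\{m\ge2\}$, we obtain from (S2) that

$$
|\widehat Z_{\mathcal J}-Z|\le T-T_0\le N(I_1)+N(I_J)+\sum_{j=2}^Jh\{N(K_j)\}.\tag{S3}
$$

For non-negative integers $a$ and $b$, the inequality $a+b\le2\max(a,b)$ gives

$$
h(a+b)\le2h(a)+2h(b)+2\cdot\mathbf 1\{a=b=1\}.
$$

Use this with $a=N_{X'}(K_j)$ and $b=N_{Y'}(K_j)$, and take expectations in (S3). For $0\le x\le1/2$ we have $\sum_{k\ge1}kx^k\le4x$ and $\sum_{k\ge2}kx^k\le6x^2$. Also $\sum_j|K_j|^2\le2\delta\sum_j|K_j|\le4\delta$. Hence (A6)(a) yields

$$
\mathbb E|\widehat Z_{\mathcal J}-Z|\le16C\delta+24C\sum_{j=2}^J|K_j|^2+2p_{\mathcal J}\le112C\delta+2p_{\mathcal J}.
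$$

Under (A6)(b), $p_{\mathcal J}\le4C\delta$. Under either form of the hypothesis, therefore, $\mathbb E|\widehat Z_{\mathcal J}-Z|=o(n^{-1/2})$.

This gives $\zeta_{\mathcal J}-\zeta=o(n^{-1/2})$. It also gives $\widehat Z_{\mathcal J}\to Z$ in probability, so domination by $N$ yields $\operatorname{Var}(\widehat Z_{\mathcal J})\to\operatorname{Var}(Z)>0$. Apply Lemma S2 with $W_n=\widehat Z_{\mathcal J}$, $M=N$ and $\theta_n=\zeta$. ∎
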